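# Stable Throughput of Multinode Relaying with Sensing Errors in a Cognitive Wireless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary source with stationary ergodic arrivals shares its band with $N$ saturated, half-duplex secondary nodes, which forward its failed packets by distributed space-time coding. Reception follows the SINR threshold model. Fanous and Ephremides gave a stability condition for this protocol under perfect sensing and left sensing errors open. For any $N$, unequal links and arbitrary nondegenerate fading, we compute rates $\lambda_-\le\lambda_+$ such that the network with sensing errors is stable below $\lambda_-$ and unstable above $\lambda_+$, in whatever order the relayed packets are served. Every rate in between is the exact threshold of some order that observes the primary's activity. The two rates coincide in all sufficiently large symmetric Rayleigh networks. They also coincide without misdetection, where they show that the earlier condition is too optimistic for every $N\ge2$.

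For symmetric Rayleigh networks, we then optimize over fixed-power protocols that forward individual packets, treat interference as noise and have no channel knowledge at the transmitters. Let the SINR threshold be at least one and let the direct link succeed with probability $\bar\mu$. Without misdetection, the optimal stable throughput tends to $1/(2-\bar\mu)$. With any positive misdetection probability, it equals $1-N^{-\kappa+o(1)}$ for an explicit $\kappa>0$.

## I. Introduction

A licensed user with bursty traffic leaves slots unused, and cognitive radio lets secondary users fill them. The secondary users can pay for this access by forwarding packets that the primary destination has missed. Relaying in idle slots was analyzed at the network layer in [2]. With sensing errors, a relay may also transmit in a busy slot, so the primary queue and the relaying queues interact.

Networks with a single secondary relay were studied in [3], [4], [5], and the usual tool for them is the dominant system of [6]. Several relays with sensing errors appear in [7], but on a collision channel with one relay scheduled at a time.

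In [1], Fanous and Ephremides let all secondary nodes that decode a failed packet forward it jointly. Their main result, Theorem 5, is a stability condition under perfect sensing. Their Theorem 3 allows sensing errors but no relaying, and they leave the combination open. In [8], Kulkarni and Banerjee allow both, but change the protocol so that the source retains each packet until it is delivered. The relays then hold at most one packet, and the resulting throughput formulas cannot exceed $1/(2-\bar\mu)$, where $\bar\mu$ is the success probability of the direct link.

Letting some half-duplex relays listen while others transmit is known as successive relaying [9]. Its buffered versions [10], [11] select relays using instantaneous channel knowledge. We borrow the principle but do without that knowledge.

This paper has two main results. Theorem 1 treats the protocol of [1] with sensing errors and gives the sharpest stability conditions that hold for all service orders. It also corrects Theorem 5 of [1]. Theorem 2 concerns symmetric Rayleigh networks with a positive misdetection probability. It shows that fixing the size of each relaying group drives the stable throughput to one packet per slot as $N$ grows. For SINR thresholds of at least one, the exponent of convergence is optimal within the protocol class of Section V.

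Examining a saturated source is in the spirit of [12], and asking for stability under all service orders is in the spirit of [13]. Our Lyapunov functions use an exponential boundary correction of the kind found in [14].

Section II presents the model and Section III a drift criterion. Section IV analyzes the protocol of [1], and Section V finds the optimal throughput. Section VI gives numerical values and Section VII concludes.

## II. System Model

There is one primary link from $S_P$ to $D_P$, and there are $N$ saturated secondary sources $S_1,\dots,S_N$. Time is slotted, buffers are infinite, and the initial primary backlog is fixed and finite. At the end of slot $t$, a batch of $X^t$ packets arrives at $S_P$. The sequence $(X^t)$ is stationary and ergodic with mean $\lambda\in(0,\infty)$.

### A. Channel Model

Transmission powers are fixed. Fading is independent across links and i.i.d. over slots. Nodes that send the same packet use a distributed orthogonal space-time code, so their received powers add, as in [1]. A node decodes a packet if the packet's received power, divided by the noise plus all other received power, exceeds $\beta>0$. A secondary source listens exactly when it does not transmit. Acknowledgments are immediate, error free and heard by all nodes.

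Node $j$ senses a busy channel as idle with probability $P_e^{(j)}$ (misdetection), and an idle channel as busy with probability $P_f^{(j)}<1$ (false alarm). These errors are independent across nodes and slots. Sensing, fading and arrivals are mutually independent.

We assume throughout that the fading is *nondegenerate*: without interference, each of the links $S_P\to D_P$, $S_P\to S_j$ and $S_j\to D_P$ succeeds with probability in $(0,1)$. The first two probabilities are denoted $\bar\mu$ and $P_d^{(j)}$.

In the *symmetric Rayleigh network*, all secondary nodes have the same sensing and access probabilities. Received powers, normalized by the noise, are exponential with these means, none of which depends on $N$:

- $\gamma_P$ on $S_P\to D_P$;
- $\gamma_S$ on each link $S_P\to S_j$;
- $\gamma_R$ on each link $S_j\to D_P$;
- $\gamma_I$ on each link $S_i\to S_j$.

The last kind of link plays no role under perfect sensing. We model it as in [8].

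### B. Relaying Protocol

The protocol of [1] is as follows. The source $S_P$ transmits whenever its queue length $Q^t$ is positive. Such a slot is *busy*, and any other slot is *idle*. If $D_P$ misses the packet and a nonempty set $l$ of secondary sources decodes it, the packet leaves $S_P$ and becomes a relay packet of *class* $l$.

Let $\mathcal M$ be the set of classes, let $R_l^t$ count the waiting packets of class $l$, and put $|R|=\sum_lR_l$.

- If $R^t\ne0$, one waiting packet is selected. Those of its holders that sense the channel idle send it, and all other secondary nodes are silent. We give the slot the class of that packet.
- If $R^t=0$, each node $j$ that senses the channel idle sends its own packet with probability $q_j$. We give the slot class $0$.

The rule for selecting a packet is not specified in [1]. A *service order* is any such rule, possibly randomized. It may use the past and the arrival process, but not current or future fading and sensing outcomes.

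For a busy slot of class $m\in\mathcal M\cup\{0\}$, define these probabilities:

- $d_m$: the source's packet is decoded by $D_P$;
- $a_{ml}$: it becomes a relay packet of class $l$;
- $\mu_m=d_m+\sum_la_{ml}$: it leaves the source;
- $b_m$: the selected relay packet is delivered, with $b_0=0$.

For an idle slot of class $m\in\mathcal M$, let $s_m$ be the delivery probability. All of these are one-slot SINR probabilities. In particular, $d_0$ is the service rate in Theorem 3 of [1].

In Section IV we assume $P_e^{(j)}<1$. With positive probability no node misdetects, so nondegeneracy gives
$$a_{ml}>0,\qquad \mu_m<1,\qquad s_m>0. \tag{1}$$

## III. Queue Stability

*Definition 1:* The network is *stable* if the number of undelivered primary packets is bounded in probability, uniformly in time. It is *unstable* if this number almost surely grows at least linearly.

This notion of stability is called substability in [1]. We use it because a time-varying service order need not produce a limiting distribution.

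Let $\mathcal F^t$ be generated by the entire arrival sequence and by all events before slot $t$. For a vector $v$ and a bounded function $h$, put $V^t=Q^t+v\cdot R^t+h(R^t)$. The *drift* of $V$ is
$$\delta^t=\lambda+\mathbf E[V^{t+1}-V^t-X^t\mid\mathcal F^t].$$
Let $F_K$ be the finite set of states with $Q=0$ and $|R|\le K$.

*Lemma 1:* Assume (1), and let $\varepsilon>0$ and $K<\infty$.

(a) If $v>0$ componentwise and $\delta^t\le-\varepsilon$ outside $F_K$, the network is stable.

(b) If $\delta^t\ge\varepsilon$ outside $F_K$, the network is unstable.

*Proof:* See Appendix A.

## IV. Relaying in the Imperfect Sensing Case

### A. Protocol Analysis

Define a matrix with rows indexed by $\mathcal M\cup\{0\}$ and columns by $\mathcal M$:
$$G_{ml}=a_{ml}-b_m\mathbf 1\{m=l\}.$$
Row $m$ is the mean change of $R$ in a busy slot of class $m$. Let $G_{\mathcal M}$ be $G$ without row $0$.

By the Perron–Frobenius theorem, the eigenvalue $\sigma$ of $G_{\mathcal M}$ with largest real part is real and simple, with positive left and right eigenvectors. Let $w$ be the right eigenvector, scaled so that $\max_lw_l=1$.

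Define a set $\mathcal Y$ of probability row vectors on $\mathcal M\cup\{0\}$:
$$\mathcal Y=\begin{cases}\{y:\ y_0=0,\ yG\ge0\},&\sigma\ge0,\\ \{y:\ yG=0\},&\sigma<0.\end{cases}$$
Intuitively, these are the class frequencies that can be sustained when $S_P$ is saturated.

If $\sigma\ge0$, then $\mathcal Y$ is compact and convex and contains the normalized left eigenvector. If $\sigma<0$, then $(-G_{\mathcal M})^{-1}\ge0$, and $\mathcal Y$ is the single vector proportional to $\big(1,\ a_{0\cdot}(-G_{\mathcal M})^{-1}\big)$.

With $u_l=1/s_l$, put
$$\Phi(y)=\frac{y\cdot\mu}{1+yGu},\qquad \lambda_-=\min_{\mathcal Y}\Phi,\qquad\lambda_+=\max_{\mathcal Y}\Phi. \tag{2}$$

***Theorem 1:*** Under (1), the following hold for every stationary ergodic arrival process.

(i) If $\lambda<\lambda_-$, the network is stable under every service order.

(ii) If $\lambda>\lambda_+$, it is unstable under every service order.

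(iii) For each $\lambda_0\in[\lambda_-,\lambda_+]$, some service order is stable for all $\lambda<\lambda_0$ and unstable for all $\lambda>\lambda_0$. This order uses only $R^t$ and whether the slot is busy.

(iv) If $\sigma\le0$, or $N=1$, or there is no misdetection, then $\lambda_-=\lambda_+$. We write $\lambda^*$ for the common value.

*Proof:* The drift of $Q+v\cdot R$ in a slot of class $m$ is
$$\lambda-\mu_m+(Gv)_m\ \text{ (busy)},\qquad \lambda-s_mv_m\ \text{ (idle, }m\ne0). \tag{3}$$

For $C,L>0$, let $\chi=e^{-w\cdot R/L}$ and $h(R)=CL\chi$. In one slot $w\cdot R$ changes by at most one. By Taylor's formula, the contribution of $h$ to the drift is
$$-C\chi\,(Gw)_m+r\ \text{ (busy)},\qquad C\chi\, s_mw_m+r\ \text{ (idle, }m\neq0), \tag{4}$$
where $0\le r\le C/(2L)$. Here $(Gw)_m=\sigma w_m$ for $m\ne0$, and $(Gw)_0>0$.

We prove (i) and (ii) together. Put $3\varepsilon=\lambda_--\lambda$ for (i) and $3\varepsilon=\lambda-\lambda_+$ for (ii). Once $C$ is chosen, we take $L=C/(2\varepsilon)$, so that $r\le\varepsilon$.

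*Case $\sigma\ge0$.* By Farkas' lemma, the system $G_{\mathcal M}z\le c$, $z\ge0$ is solvable if $y\cdot c\ge0$ for all $y\in\mathcal Y$. By (2), this holds for both
$$c=\mu-\lambda_-(\mathbf 1+Gu)\qquad\text{and}\qquad c=\lambda_+(\mathbf 1+Gu)-\mu,$$
restricted to $\mathcal M$. Let $z_-$ and $z_+$ be corresponding solutions.

Take $v=\lambda_-u+z_->0$ for (i), and $v=\lambda_+u-z_+$ for (ii). Whenever $R\neq0$, both expressions in (3) are at most $-3\varepsilon$ for (i) and at least $3\varepsilon$ for (ii).

Let $c_0$ be the value of (3) in a busy slot with $R=0$. Choose $C$ so that $C(Gw)_0\ge|c_0|+2\varepsilon$. Choose $K$ so that $C\chi\le\varepsilon$ when $|R|>K$. By (4), the contribution of $h$ is at most

- $\varepsilon$ in busy slots with $R\ne0$;
- $-|c_0|-\varepsilon$ in busy slots with $R=0$;
- $2\varepsilon$ in idle slots with $|R|>K$.

Lemma 1 now applies to $Q+v\cdot R+h$ for (i), and to $Q+v\cdot R-h$ for (ii).

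*Case $\sigma<0$.* Here $\mathcal Y=\{y\}$ and $\lambda_\pm=\lambda^*=y\cdot\mu$. Since $G_{\mathcal M}$ is invertible, we can solve $(Gv)_m=\mu_m-\lambda^*$ for all $m\in\mathcal M$. The equation then holds for $m=0$ as well, because both sides have $y$-average zero and $y_0>0$. Thus (3) equals $\lambda-\lambda^*$ in every busy slot.

Let $f(R)=Cw\cdot R+h(R)$. Its contribution in a busy slot is $C(1-\chi)(Gw)_m+r$. This is at most $\varepsilon$, since $(Gw)_m<0$ for $m\ne0$ and $\chi=1$ for $m=0$. In an idle slot with $\chi\le1/2$, its contribution is at most $-Cs_mw_m/2+\varepsilon$.

Choose $C$ so that $v+Cw>0$ and
$$Cs_mw_m/2\ge|\lambda-s_mv_m|+2\varepsilon\quad\text{for all }m\in\mathcal M.$$
Choose $K$ so that $\chi\le1/2$ when $|R|>K$. Lemma 1 applies to $Q+v\cdot R+f$ for (i), and to $Q+v\cdot R-f$ for (ii).

For (iv), suppose first that $\sigma=0$. Then $yG\ge0$ and $yGw=0$ force $yG=0$, so $\mathcal Y$ is a single point. It is also a single point if $\sigma<0$ or $N=1$. Without misdetection, all rows of $G$ agree and all $\mu_m$ agree, so $\Phi$ is constant.

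Part (iii) follows from the other parts when $\sigma\le0$. Appendix B proves it for $\sigma>0$. ∎

The orders in (iii) serve to show that (i) and (ii) cannot be improved without fixing the order. The secondary nodes can run them when the arrival times are known, as for periodic traffic, because $Q^t$ can then be computed from the acknowledgments.

When $\lambda_-<\lambda_+$, we do not determine how a particular order such as first-in first-out behaves inside the interval. For fixed $N$ and fixed other parameters, the interval has length $O(\max_jP_e^{(j)})$, since $G$ and $\mu$ are polynomial in the misdetection probabilities.

### B. The Case of No Misdetection

Let $\pi_l=\prod_{j\in l}P_d^{(j)}\prod_{j\notin l}(1-P_d^{(j)})$ and $\mu_P=1-(1-\bar\mu)\pi_\varnothing$.

*Corollary 1:* If all $P_e^{(j)}=0$, then every service order has the threshold
$$\lambda^*=\frac{\mu_P}{1+(1-\bar\mu)\sum_{l\in\mathcal M}\pi_l/s_l}\le\frac1{2-\bar\mu}. \tag{5}$$
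For $\lambda<\lambda^*$, the fraction of slots available for secondary traffic converges in probability to $1-\lambda/\lambda^*$.

*Proof:* Substitute $\mu_m=\mu_P$ and $G_{ml}=(1-\bar\mu)\pi_l$ in (2). Since $s_l\le1$ and $\mu_P\le1$, we have $\lambda^*\le\mu_P/(1+\mu_P-\bar\mu)\le1/(2-\bar\mu)$.

By (3), $V=Q+\lambda^*u\cdot R$ has drift $\lambda-\lambda^*+\lambda^*\mathbf 1\{Q=0,R=0\}$. Stability gives $V^t/t\to0$ in probability. By the ergodic theorem and the martingale law of large numbers, the time average of the drift also tends to zero in probability. ∎

Formula (5) has the same form as equation (3) of [8], which concerns the different protocol of that paper.

Theorem 5 of [1] and its asymmetric version have $\max_jP_d^{(j)}/P_s^{(j)}$ in place of the sum in (5), where $P_s^{(j)}=\sum_{l\ni j}\pi_ls_l/P_d^{(j)}$. For $N\ge2$, Jensen's inequality gives
$$\frac{P_d^{(j)}}{P_s^{(j)}}\le\sum_{l\ni j}\frac{\pi_l}{s_l}<\sum_{l\in\mathcal M}\frac{\pi_l}{s_l}.$$
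The condition in [1] is therefore correct for $N=1$, but admits unstable rates for every $N\ge2$. Its derivation offers every idle slot to each node's relaying queue, although some idle slots are spent on packets that the node does not hold.

Without relaying, the fraction of free slots is $1-\lambda/\bar\mu$. Hence, when both systems are stable, the secondary nodes gain from relaying exactly when $\lambda^*>\bar\mu$, that is, exactly when the primary gains. This equivalence was obtained in [1] for $N=1$. Corollary 1 extends it to every $N$.

### C. Large Symmetric Networks

For the symmetric Rayleigh network, put
$$\theta=\frac1{1+\beta\gamma_I/\gamma_S},\qquad\zeta=\frac1{1+\beta\gamma_R/\gamma_P},\qquad\eta=\frac1{1+\gamma_R/(\beta\gamma_P)}.$$

*Lemma 2:* Suppose that $S_P$ sends a packet while $j$ secondary nodes send other packets.

(a) $D_P$ decodes the source's packet with probability $\bar\mu\zeta^j$. Independently, the number of secondary sources that decode it is $\mathrm{Bin}(N-j,P_d\theta^j)$.

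(b) If the $j$ nodes all send one relay packet, $D_P$ misses it with probability at most $e^{1/\gamma_P}\eta^j$.

(c) If $\beta\ge1$, then $D_P$ decodes nothing with probability at least $(1-e^{-1/\gamma_P})\eta^j$.

*Proof:* Let $Z$ and $Y$ be the primary power and the total secondary power at $D_P$. Then $\Pr[Z>z]=e^{-z/\gamma_P}$ and $\mathbf Ee^{-xY}=(1+x\gamma_R)^{-j}$.

Part (a) follows by evaluating $\Pr[Z>\beta(1+Y)]$ and its analogue at each listener. Part (b) follows from $\Pr[Z\ge Y/\beta-1]\le\mathbf Ee^{-(Y/\beta-1)/\gamma_P}$. For (c), no SINR at $D_P$ exceeds $\beta$ on the event $Y/\beta\le Z\le Y/\beta+1$, which has the stated probability. ∎

*Proposition 1:* Consider the symmetric Rayleigh network with fixed $P_e\in(0,1)$ and any access probability $q=q(N)$. For all large $N$ we have $\sigma<0$, so all service orders have the same exact threshold $\lambda^*$. Moreover,
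$$\lambda^*=\frac{\mu_0}{1+\mu_0-d_0}+o(1)\le\frac1{2-\bar\mu}+o(1).$$

*Proof:* See Appendix C.

Using every available relay thus remains limited by $1/(2-\bar\mu)$ as $N\to\infty$. A large group delivers its packet reliably, but its interference prevents the next packet from leaving the source.

## V. Optimal Relaying

This section concerns the symmetric Rayleigh network, with $p=P_e\in[0,1]$. The value $p=1$ covers nodes that ignore their detectors.

In an *admissible protocol*, a controller knows the past and the arrival process, but not current or future fading and sensing outcomes. In each slot it

- decides which packet $S_P$ sends, if any;
- enables any set of secondary sources;
- assigns each enabled node either a packet of its own or a primary packet that the node has decoded earlier, from any sender.

An enabled node transmits if it senses the channel idle. Reception is as in Section II-A. In particular, there is no power control, interference cancellation, coding across packets or combining across slots.

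Let $\Lambda_N$ be the supremum of the rates at which some admissible protocol is stable for some stationary ergodic arrival process.

### A. Relaying Protocol

The *$k$-group protocol*, for $1\le k\le N/2$, changes the protocol of [1] in two ways.

1. A failed packet is taken from $S_P$ only if at least $k$ secondary nodes decode it in that slot. Exactly $k$ of them keep it, say those with the lowest indices.
2. When no relay packet waits, $k$ nodes, taken in rotation, are enabled for their own traffic.

The protocol needs only the decoding reports already assumed in [1].

By symmetry, all relay packets now form one class, labeled $1$, with $\mu_0=\mu_1$ and $a_{01}=a_{11}$. Condition (1) holds, even for $p=1$. The proof of Theorem 1 used only (1) and the one-slot probabilities, so the exact threshold is
$$\lambda_k=\frac{\mu_1}{1+(a_{11}-b_1)^+/s_1}\ \ge\ \mu_1-\frac{1-b_1}{s_1}. \tag{6}$$
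Here $s_1\ge(1-P_f)e^{-\beta/\gamma_R}$, uniformly in $k$ and $N$.

### B. Protocol Analysis

For $p>0$, let $\tau=\log(1/\theta)$ and $\nu=-\log(1-p+p\eta)$. For $0<p<1$, let
$$I(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p},\qquad x^*=\max\{x\in[p,1]:I(x)\le\nu\}.$$
For $p=1$, let $x^*=1$. Define
$$\kappa=\frac{\nu}{\tau x^*}>0.$$

***Theorem 2:*** In the symmetric Rayleigh network, the following hold with positive constants $c,c'$ independent of $N$.

(i) If $\beta\ge1$ and $p=0$, then $\Lambda_N\le1/(2-\bar\mu)$ for all $N$, and $\Lambda_N\to1/(2-\bar\mu)$.

(ii) If $\beta\ge1$ and $0<p<1$, then for all large $N$,
$$c\,\frac{N^{-\kappa}}{\log N}\le1-\Lambda_N\le c'\Big(\frac{\log N}N\Big)^{\kappa}.$$

(iii) If $\beta\ge1$ and $p=1$, then $1-\Lambda_N=\Theta\big((\log N/N)^\kappa\big)$, where $\kappa=\log\eta/\log\theta$.

(iv) If $\beta<1$ and $p>0$, then $1-\Lambda_N=e^{-\Theta(N)}$.

In (ii)–(iv), a $k$-group protocol achieves the upper bound on the gap for every stationary ergodic arrival process.

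*Proof of achievability:* In (i), use (5). The number of decoding nodes tends to infinity in probability. Also, $s_l$ is bounded away from zero and tends to one as $|l|\to\infty$. Hence both $\mu_P$ and $\sum_l\pi_l/s_l$ tend to one.

Now let $p>0$. In a busy slot of the $k$-group protocol, $J\sim\mathrm{Bin}(k,p)$ secondary nodes transmit, and $\mathbf E\eta^J=e^{-\nu k}$. By Lemma 2, for every integer $j\ge0$,
$$1-b_1\le e^{1/\gamma_P}e^{-\nu k},\qquad1-\mu_1\le\Pr[J>j]+\Pr[\mathrm{Bin}(N-k,P_d\theta^j)<k]. \tag{7}$$

For (ii) and (iii), fix $A\ge\max\{4/(\tau x^*),16\kappa\}$. Let $j$ be the largest integer with $NP_d\theta^j\ge A\log N$, and take $k=\lfloor j/x^*\rfloor$. Then $\tau j=\log(N/\log N)+O(1)$, so
$$e^{-\nu k}=\Theta\big((\log N/N)^\kappa\big).$$

If $x^*=1$, then $\Pr[J>j]=0$. Otherwise $I(x^*)=\nu$ and $j\ge kx^*$, so Chernoff's bound gives $\Pr[J>j]\le e^{-\nu k}$.

For large $N$, the binomial variable in (7) has mean at least $(A/2)\log N\ge2k$. A binomial variable with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. The last term of (7) is therefore at most $N^{-A/16}\le N^{-\kappa}$. Now (6) gives the claimed bound.

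For (iv), $\beta<1$ implies $\zeta>\eta$. We can therefore fix $k$, independent of $N$, such that
$$d_1=\bar\mu(1-p+p\zeta)^k>e^{1/\gamma_P}(1-p+p\eta)^k\ge1-b_1.$$
Then $a_{11}\le1-d_1<b_1$, so $\lambda_k=\mu_1$. Taking $j=k$ in (7) gives $1-\mu_1\le e^{-cN}$ for large $N$.

*Proof of the converse:* Call a slot *fresh* if $S_P$ sends a packet that no other node has yet decoded. Condition on the past and on the controller's decision, and define two probabilities:

- $\alpha_1$: no primary packet is decoded for the first time by any node in this slot;
- $\alpha_2$: no primary packet is delivered in this slot.

In a slot that is not fresh, $\alpha_1=1$.

Under stability, the number of deliveries per slot converges to $\lambda$ in probability. Apart from the initial backlog, each delivery requires a first decoding, and each slot has at most one first decoding. So the convergence also holds in mean, and the upper limit of the time average of $\mathbf E\alpha_1$ is at most $1-\lambda$. Since always $\alpha_1\ge(1-\bar\mu)(1-P_d)^N$, this completes (iv).

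Let $\beta\ge1$. Then $D_P$ decodes at most one packet per slot, so the same bound holds for the time average of $\mathbf E\alpha_2$.

If $p=0$, a fresh slot has $\alpha_2=1-\bar\mu$. Every slot thus satisfies $(1-\bar\mu)\alpha_1+\alpha_2\ge1-\bar\mu$. Averaging gives $(2-\bar\mu)(1-\lambda)\ge1-\bar\mu$, which proves (i).

If $p>0$, consider a fresh slot with $k$ enabled nodes and let $J\sim\mathrm{Bin}(k,p)$. Lemma 2 gives
$$\alpha_1\ge(1-\bar\mu)\,\mathbf E(1-\theta^J)^N,\qquad\alpha_2\ge(1-e^{-1/\gamma_P})e^{-\nu k}.$$
Averaging $\alpha_1+\alpha_2$ over all slots yields
$$1-\Lambda_N\ge c\,\inf_{k\ge0}\Big\{\mathbf E(1-\theta^J)^N+e^{-\nu k}\Big\}. \tag{8}$$

For (ii), put $j=\lceil\log(2N)/\tau\rceil$ and $k_1=\lceil j/x^*\rceil$, so that $e^{-\nu k_1}=\Theta(N^{-\kappa})$. If $k\le k_1$, the second term of (8) suffices.

Suppose $k>k_1$. We have $(1-\theta^J)^N\ge1/2$ whenever $J\ge j$. The standard lower bound on a binomial probability [15, Ch. 11] gives
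$$\Pr[J\ge j]\ge\Pr[\mathrm{Bin}(k_1,p)=j]\ge\frac{e^{-k_1I(j/k_1)}}{k_1+1}\ge\frac{e^{-\nu k_1}}{k_1+1}.$$
The last step holds for large $N$, because $x^*>p$ and hence $j/k_1\in[p,x^*]$. Since $k_1=O(\log N)$, (ii) follows.

For (iii), $J=k$ and $e^{-\nu k}=(\theta^k)^\kappa$. If $\theta^k\ge\kappa\log N/(4N)$, the second term of (8) is at least $c(\log N/N)^\kappa$. Otherwise, for large $N$, the first term is at least $e^{-2N\theta^k}\ge N^{-\kappa/2}$, which is larger still. ∎

Without relaying, misdetection only lowers the primary's throughput [1]. With optimal relaying and $\beta\ge1$, any positive misdetection probability raises the limit from $1/(2-\bar\mu)$ to one. A group of order $\log N$ is strong enough to be decoded at $D_P$ in a busy slot, yet weak enough that a new group still hears the source.

## VI. Numerical Results

Take $\beta=1$, $\bar\mu=0.3$, $P_d=0.9$, $\gamma_R=9\gamma_P$, $\gamma_I=\gamma_S$ and $P_f=0$. Then $\theta=1/2$ and $\eta=\zeta=0.1$. The entries below are evaluations of the formulas above.

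| Protocol | $N$ | $P_e$ | Stable throughput |
|---|---|---|---|
| [1], as stated in its Theorem 5 | 2 | 0 | 0.6045 |
| [1], exact value (5) | 2 | 0 | 0.5788 |
| Any admissible protocol | any | 0 | $\le 10/17\approx0.5882$ |
| [1], interval (2) | 2 | 0.1 | 0.5856 to 0.5862 |
| 1-group, exact value (6) | 5 | 1 | 0.823 |
| 2-group, by (6) and (7) | 20 | 1 | $\ge0.89$ |
| 3-group, by (6) and (7) | 100 | 1 | $\ge0.995$ |

The first value exceeds the bound in the third row, so no admissible protocol attains it under perfect sensing. The fourth row shows that the service order has a small but nonzero effect. The last three rows show that the gain from a fixed group size appears already in small networks.

## VII. Conclusion and Future Work

We found the sharpest order-independent stability conditions for the relaying protocol of [1] with sensing errors, and corrected its threshold under perfect sensing. In symmetric Rayleigh networks with positive misdetection probability, fixing the group size raises the limiting primary throughput to one. For $\beta\ge1$, the exponent of convergence is optimal among admissible protocols.

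Three questions remain open: the behavior of first-in first-out service when $\lambda_-<\lambda_+$, the logarithmic factor in Theorem 2(ii), and the best secondary throughput attainable together with a given primary rate.

## Appendix A: Proof of Lemma 1

Write
$$V^{t+1}-V^t=(X^t-\lambda)+\delta^t+\xi^t,$$
where $\delta^t$ is bounded and the $\xi^t$ are bounded martingale differences. By Azuma's inequality, the probability that a sum of $n$ consecutive $\xi^i$ exceeds $x+\varepsilon n/2$ in absolute value is at most $2\exp(-c(x+\varepsilon n/2)^2/n)$. This also holds conditionally on the past at the start of the sum. The total of these bounds over $n\ge1$ tends to zero as $x\to\infty$.

(a) Sum the increments from the last visit to $F_K$, or from time $0$ if there was none. This gives
$$V^t\le\text{const}+\max_{n\le t}\sum_{i=t-n}^{t-1}\Big(X^i-\lambda-\frac\varepsilon2\Big)+\max_{n\le t}\sum_{i=t-n}^{t-1}\Big(\xi^i-\frac\varepsilon2\Big).$$
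Extend the arrival sequence to negative times. By stationarity, the first maximum is stochastically at most $\sup_n\sum_{i=-n}^{-1}(X^i-\lambda-\varepsilon/2)$, which is finite by the ergodic theorem. The second maximum is bounded in probability by Azuma's bound. Since $v>0$ and $h$ is bounded, the network is stable.

(b) It suffices to show that the visits to $F_K$ have density zero almost surely, for then $\liminf V^t/t\ge\varepsilon$.

Put $\varepsilon'=\min(\varepsilon,\lambda)/2$. Call slot $t$ *$g$-regular* if
$$\sum_{i=t}^{t+n-1}X^i\ge(\lambda-\varepsilon')n-g\quad\text{for all }n.$$
This event belongs to $\mathcal F^0$. By the ergodic theorem, the density of $g$-regular slots tends to one as $g\to\infty$.

Let $c_1$ bound $|v\cdot R+h(R)|$ on $\{|R|\le K\}$. Suppose the state is in $F_K$ at a $g$-regular slot $t$. With conditional probability at least $(1-\max_m\mu_m)^T$, no packet leaves the source in the next $T$ slots. In that case $|R^{t+T}|\le K$, and all arrivals of those slots remain at the source.

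For $n\ge T$, as long as the state has avoided $F_K$ in slots $t+T,\dots,t+n-1$, we then have
$$V^{t+n}\ge\frac{\lambda T}2-g-c_1+\sum_{i=t+T}^{t+n-1}\Big(\xi^i+\frac\varepsilon2\Big).$$
For a sufficiently large $T$, depending on $g$ but not on $t$, the right side exceeds $c_1$ for all $n\ge T$ with conditional probability at least $1/2$. Since $V\le c_1$ on $F_K$, the state then never returns to $F_K$.

Let $E$ be the event that $F_K$ is visited finitely often. We have shown that $\Pr[E\mid\mathcal F^t]$ exceeds a positive constant at every $g$-regular visit. By Lévy's zero-one law, $\Pr[E\mid\mathcal F^t]\to\mathbf 1_E$. Hence there are almost surely only finitely many $g$-regular visits. Letting $g\to\infty$ shows that the visits have density zero. ∎

## Appendix B: Proof of Theorem 1(iii)

Let $\sigma>0$. Since $\mathcal Y$ is convex and $\Phi$ is continuous, some $y\in\mathcal Y$ has $\Phi(y)=\lambda_0$.

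Call a busy slot *full* if every class has a waiting packet, and *deficient* otherwise. In a full slot, draw the class from $y$. In every other slot with $R\neq0$, select a class with the most packets.

Put $3\varepsilon=|\lambda-\lambda_0|>0$ and $V_0=Q+\lambda_0u\cdot R$. By (3), the drift of $V_0$ is $\lambda-\lambda_0$ in full slots and in idle slots with $R\ne0$. In deficient slots its absolute value is at most a constant $c$.

It suffices to find a bounded function $H(R)$ whose contribution to the drift is

- at most $2\varepsilon$ in full slots and in idle slots with $|R|$ large;
- at most $-c-\varepsilon$ in deficient slots.

Lemma 1 then applies to $V_0+H$ if $\lambda<\lambda_0$, and to $V_0-H$ if $\lambda>\lambda_0$.

Take
$$H=C_1L_1\sum_l\varphi_l+C_2L_2\chi,\qquad\varphi_l=e^{-R_l/L_1},\quad\chi=e^{-w\cdot R/L_2}.$$
Let $a=\min_{m,l}a_{ml}>0$ and $\omega=\min_m(Gw)_m>0$, with $m=0$ included in both minima. Choose the constants in this order:

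1. $C_1=2(c+2\varepsilon)/a$ and $L_1=2C_1/\varepsilon$.
2. $K_1$ such that a largest class $m$ has $\varphi_m\le a/2$ whenever $|R|>K_1$.
3. $C_2=2(C_1+c+2\varepsilon)/\omega$.
4. $L_2\ge C_2/\varepsilon$ such that $e^{-K_1/L_2}\ge1/2$.

At most two coordinates of $R$ change in a slot, so the Taylor remainders total at most $C_1/L_1+C_2/(2L_2)\le\varepsilon$. The contribution of $H$ in a busy slot of class $m$ is therefore at most
$$-C_1(G\varphi)_m-C_2\omega\chi+\varepsilon.$$

In a full slot, the $y$-average of this bound is at most $\varepsilon$, because $yG\ge0$.

In a deficient slot with $|R|>K_1$, some $\varphi_l$ equals one, so $(G\varphi)_m\ge a-\varphi_m\ge a/2$. In a deficient slot with $|R|\le K_1$, we have $(G\varphi)_m\ge-1$ and $\chi\ge1/2$. In both cases the bound is at most $-c-\varepsilon$.

In an idle slot, the contribution is at most $C_1\varphi_m+C_2\chi+\varepsilon$. Since $m$ is a largest class, this is at most $2\varepsilon$ when $|R|$ is large. ∎

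## Appendix C: Proof of Proposition 1

Call a class $l\in\mathcal M$ *small* if $|l|\le\log^2N$, and *large* otherwise. We first show that, uniformly in $m\in\mathcal M\cup\{0\}$,
$$\sum_{l\text{ small}}a_{ml}=o(1). \tag{9}$$

The number $J$ of secondary transmitters in a busy slot is binomial, with success probability at most $P_e<1$. Therefore $\Pr[J=j]\le c/\sqrt j$ for $j\ge1$. Indeed, if $\mathbf EJ\ge j/2$, this follows from the standard bound $O((\operatorname{Var}J)^{-1/2})$ on binomial probabilities. Otherwise it follows from Chebyshev's inequality.

There are $O(\log\log N)$ integers $j$ with $1/\log N\le N\theta^j\le\log^3N$, and each is of order $\log N$. So $J$ takes such a value with probability $o(1)$. For the other values of $J$, use Lemma 2(a):

- If $N\theta^J<1/\log N$, some secondary source decodes with probability at most $1/\log N$.
- If $N\theta^J>\log^3N$, then $J=O(\log N)$ and the mean number of decoders is at least $(P_d/2)\log^3N$. Their number exceeds $\log^2N$ with probability $1-o(1)$.

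This proves (9).

Uniformly over large $m$, Lemma 2 gives
$$\mu_m\le(1-P_e+P_e\zeta)^{|m|}+N(1-P_e+P_e\theta)^{|m|}=o(1),\qquad b_m=1-o(1).$$
Also $b_m\ge b>0$ for every $m\in\mathcal M$, where $b$ is the value for one holder and does not depend on $N$.

Let $z_l=1$ for small $l$ and $z_l=b/2$ for large $l$. Then $(Gz)_m\le o(1)-b/2$ for small $m$, and $(Gz)_m\le o(1)-b^2/2$ for large $m$. Thus $G_{\mathcal M}z<0$ for large $N$. Multiplying by the positive left eigenvector gives $\sigma<0$.

Let $y$ be the single element of $\mathcal Y$, so that $y_lb_l=\sum_my_ma_{ml}$ for every $l\in\mathcal M$. Summing over small $l$ and using (9) shows that the small classes have total weight $o(1)$. Summing over all $l$ then gives
$$1-y_0=y_0(\mu_0-d_0)+o(1).$$
Finally, $\lambda^*=y\cdot\mu=y_0\mu_0+o(1)$, which is the stated formula. The inequality follows from $\mu_0\le1$ and $d_0\le\bar\mu$. ∎
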